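\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\tr}{\operatorname{tr}}

\title{Discrete-Time Exploratory Mean-Variance Strategy\\ under an Unknown Return Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui et al.\ (2023) solved the discrete-time entropy-regularized mean-variance problem for one risky asset with known mean and variance. We treat $d$ risky assets whose return law is only known to lie in a convex class, such as all laws satisfying a second-moment bound. We identify the optimal value to leading order and construct one Gaussian feedback policy that attains it at every nondegenerate law of the class. Optimality is among all policies whose cost grows subexponentially under each such law. For classes defined by moments, the upper and lower bounds hold at every horizon $T$, with a main term of order $T^2$ and remainders of order $T\ln T$. The order of the remainder in the upper bound cannot be reduced. With known moments, the policy and its value are exactly those of Cui et al. With unknown moments, optimal exploration may first rise and then fall.
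\end{abstract}

\section{Introduction}

Markowitz (1952) measured the risk of a portfolio by its variance. Li and Ng (2000) solved the multi-period mean-variance (MV) problem by embedding it in a family of quadratic tracking problems, and Zhou and Li (2000) did so in continuous time. These solutions take the first two moments of the returns as inputs.

Reinforcement learning aims to do without those inputs. Wang et al.\ (2020) modelled exploration by randomized controls that earn an entropy reward, and Wang and Zhou (2020) solved the resulting MV problem in continuous time. Later work covers jumps (Bender and Thuan, 2023), Choquet regularizers (Guo et al., 2023), regime switching (Chen et al., 2025) and no-shorting constraints (Li et al., 2026). Our starting point is Theorem~1 of Cui et al.\ (2023), the discrete-time solution, which Li (2024) extended to linear-quadratic and asset-liability problems. That theorem allows any return distribution, but its policy is built from the true mean and variance. It does not say what an investor can achieve without them.

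Two approaches to unknown parameters are close to ours. The first trains a policy over repeated episodes; see Huang et al.\ (2024) and Chen et al.\ (2026) for convergence guarantees in diffusion models. The second learns during the investment period from a prior. De Franco et al.\ (2019) solved the Bayesian Markowitz problem. Au (2026) solved its entropy-regularized version for a Brownian market with known volatility and a Gaussian prior on the drift. As Au points out, randomization yields no information when returns are observed. The same holds here: entropy is part of the objective, and the question is how much of it the investor can afford.

Our first contribution is a version of the theorem of Cui et al.\ that needs neither the true moments, nor a prior, nor a parametric model. The investor sees a single trajectory and knows only a convex class $\cP$ containing the return law $P$. Let $h(P)$ be the logarithm of one plus the squared maximal Sharpe ratio. With known moments, the logarithm of the optimal exploration variance at time $sT$, in units of terminal wealth, is about $T(1-s)h(P)$. We prove that $(1-s)h(P)$ must be replaced by
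\[
\Gamma_P(s)=\inf_{Q\in\cP}\{sD(P\|Q)+(1-s)h(Q)\},
\]
where $D$ is relative entropy. The optimal value at temperature $\lambda$ is then $-\frac{\lambda d}{2}T^2\int_0^1\Gamma_P(s)\,ds$ to leading order. To our knowledge, the value of the exploratory problem had not been determined in this setting.

Our second contribution is an algorithm that attains this value at all $P$ at once. It solves one finite-dimensional convex program per period and allows heavy tails. Under every law of the class, its expected squared tracking error is at most the worst-case optimum of the problem without exploration, plus $\lambda dT/2$.

Several of our tools are borrowed. The notion of optimality and the change-of-measure lower bound follow Lai and Robbins (1985). Dual formulas for relative entropy under moment constraints were used by Honda and Takemura (2010) and by Agrawal et al.\ (2021), who combined them with mixture martingales. Gr\"unwald et al.\ (2024) study the related duality for e-values. Our mixture bound is the universal portfolio bound of Cover and Ordentlich (1996), proved by the volume argument of Blum and Kalai (1999). The step specific to this paper is to put a bet on past returns and a hedge against future returns under one budget constraint, and to show that this loses nothing.

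Section~2 states the main theorem, and Section~3 gives the dual formula and the algorithm. Section~4 works out two markets, and Section~5 concludes. Proofs are in the appendices.

\section{Discrete-Time Exploratory Mean-Variance Problem}

\subsection{The problem with known moments}

There is a risk-free asset with gross return $r_f>0$, and there are $d$ risky assets. Their excess returns $r_0,\dots,r_{T-1}\in\R^d$ are independent with common law $P$. We assume $T\ge2$ and write $N=T-1$. At time $t$ the investor draws a position $u_t$ from a density that depends measurably on past returns and positions. The return $r_t$ is independent of that history and of $u_t$, and wealth follows $x_{t+1}=r_fx_t+r_t^\top u_t$.

Let $b$ be the target mean, $w$ its Lagrange multiplier and $\lambda>0$ the temperature. The objective of Cui et al.\ is $\E(x_T-w)^2-(w-b)^2$ minus $\lambda$ times the expected total entropy of the densities. Put
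\[
y_t=r_f^{T-t}x_t-w,\qquad v_t=r_f^{N-t}u_t,\qquad\text{so that}\quad y_{t+1}=y_t+r_t^\top v_t .
\]
We describe a policy $\bpi$ by the conditional densities $\pi_t$ of $v_t$ and write $H(\pi_t)=-\int\pi_t\ln\pi_t$. Up to the constant $\frac{\lambda d}{2}TN\ln r_f-(w-b)^2$, the objective is
\[
J_P(\bpi)=R_P(\bpi)-\lambda\sum_{t=0}^{N}\E_PH(\pi_t),\qquad R_P(\bpi)=\E_P\,y_T^2 .
\]
We call $R_P$ the risk, and set $J_P=\infty$ when $R_P=\infty$.

For a law $Q$ with finite second moments, define
\begin{gather*}
a_Q=\E_Qr,\qquad S_Q=\E_Qrr^\top,\qquad \Sigma_Q=S_Q-a_Qa_Q^\top,\\
q_Q(k)=\E_Q(1-k^\top r)^2,\qquad h(Q)=-\ln\min_{k\in\R^d}q_Q(k)\in[0,\infty].
\end{gather*}
Call $Q$ \emph{nondegenerate} if $\Sigma_Q$ is positive definite. In that case the minimizer is $k_Q=S_Q^{-1}a_Q$, and $h(Q)=\ln(1+a_Q^\top\Sigma_Q^{-1}a_Q)$. Completing the square gives
\[
\E_Q(y+r^\top v)^2=e^{-h(Q)}y^2+(v+k_Qy)^\top S_Q(v+k_Qy).
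\]
Let $Z_t^Q=\int(v+k_Qy_t)^\top S_Q(v+k_Qy_t)\pi_t(v)\,dv$. Iterating the last identity, we get for every policy
\begin{equation}\label{risk}
R_Q(\bpi)=e^{-Th(Q)}y_0^2+\sum_{t=0}^Ne^{-(N-t)h(Q)}\,\E_QZ_t^Q .
\end{equation}
Since Gaussian densities maximize entropy for a given second moment,
\begin{equation}\label{maxent}
H(\pi_t)\le\frac d2\ln\frac{2\pi eZ_t^Q}{d}-\frac12\ln\det S_Q .
\end{equation}
In particular, $J_P\in(-\infty,\infty]$ is well defined for nondegenerate $P$. Taking $Q=P$ and minimizing over each $Z_t^P$ gives
\begin{gather}
\min_{\bpi}J_P(\bpi)=e^{-Th(P)}y_0^2+\frac{\lambda T}{2}\ln\det\frac{S_P}{\pi\lambda}-\frac{\lambda d}{2}\sum_{t=0}^N(N-t)h(P),\label{known}\\
\pi_t^*=\mathcal N\Big(-k_Py_t,\ \frac\lambda2e^{(N-t)h(P)}S_P^{-1}\Big).\label{knownpol}
\end{gather}
For $d=1$ this is Theorem~1 of Cui et al.\ (2023) in the present variables.

\subsection{The problem with an unknown distribution}

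Now suppose the investor knows only that $P\in\cP$. Throughout, $\cP$ is a convex set of laws with finite second moments, contains a nondegenerate law, and is of one of two types.

\begin{description}
\item[Type A (moment class).] The laws live on a Borel set $X\subset\R^d$. A linear space $\cL$ of functions on $X$ is spanned by finitely many nonnegative Borel functions and contains the polynomials of degree at most two. The functionals $f\mapsto\E_Qf$ on $\cL$, for $Q\in\cP$, are finite and form a compact set. Every law on $X$ whose functional lies in this set belongs to $\cP$. Some $Q_1\in\cP$ has $\E_{Q_1}f>0$ for every nonzero $f\in\cL_+:=\{f\in\cL:f\ge0\}$.
\item[Type B (compact class).] $\cP$ is compact in the Wasserstein metric of order two.
\end{description}

The basic example of type A takes $X=\R^d$ and $\cL$ the quadratic polynomials. The class consists of all laws with $(a_Q,S_Q)$ in a given compact convex set, and any nondegenerate member serves as $Q_1$. One such class is $\{Q:\E_Q|r|^2\le M\}$. A one-point set of moments gives the setting of Cui et al. Type B includes every weakly closed convex class with uniformly bounded moments of some order $p>2$.

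In both types the pairs $(a_Q,S_Q)$ form a compact convex set. Let $h_*=\inf_{\cP}h$, and let $S_*$ have the largest determinant among the matrices $S_Q$, $Q\in\cP$. For nondegenerate $P\in\cP$ and $s\in[0,1]$, define the \emph{exploration profile}
\begin{equation}\label{Gamma}
\Gamma_P(s)=\inf\{sD(P\|Q)+(1-s)h(Q):\ Q\in\cP,\ D(P\|Q)<\infty\}.
\end{equation}
Every $Q$ in this infimum is nondegenerate, because $P\ll Q$. The counterpart of the last two terms of \eqref{known} is
\[
B_T(P)=\frac{\lambda T}{2}\ln\det\frac{S_*}{\pi\lambda}-\frac{\lambda d}{2}\sum_{t=0}^NN\,\Gamma_P(t/N).
\]

The policy \eqref{knownpol} built from a guess of $P$ is optimal if the guess is right. A useful comparison must therefore ask something of a policy under the other laws. Call a sequence of policies, one for each horizon, \emph{stable} if $J_Q\le e^{o(T)}$ for each nondegenerate $Q\in\cP$. No uniformity in $Q$ is required. Limits in $T$ are taken with $\lambda$ and $y_0$ fixed, as happens when $r_f=1$ and $x_0,w$ are fixed.

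\begin{theorem}\label{main}
Algorithm~1 below defines a Gaussian feedback policy $\hat\bpi$,
\[
\hat\pi_t=\mathcal N\Big(-\bar k_ty_t,\ \frac\lambda2V_tS_*^{-1}\Big),
\]
whose coefficients $\bar k_t,V_t$ depend only on $\cP,T,\lambda,y_0$ and the past returns. It satisfies
\begin{equation}\label{safe}
R_Q(\hat\bpi)\le e^{-Th_*}y_0^2+\frac{\lambda dT}{2}\qquad\text{for all }Q\in\cP .
\end{equation}
Moreover, the following hold for every nondegenerate $P\in\cP$.
\begin{enumerate}
\item[(i)] If $\cP$ is of type A and $m=\dim\cL-1$, then for every $T$,
\[
J_P(\hat\bpi)\le e^{-Th_*}y_0^2+B_T(P)+\frac{\lambda dm}{2}\,T\ln T .
\]
If all laws in $\cP$ share their mean and covariance, this holds with $m=0$. Then $\hat\bpi$ is the policy \eqref{knownpol}, and the right side is \eqref{known}.
\item[(ii)] For every $T$ and every policy with $\sup_{Q\in\cP}R_Q(\bpi)\le R<\infty$,
\[
J_P(\bpi)\ge R_P(\bpi)+B_T(P)-\frac{\lambda d}{2}\,T\ln\frac{2e^2TR}{\lambda d}.
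\]
\item[(iii)] The policies $\hat\bpi$ are stable, and every stable sequence $\bpi$ satisfies
\[
\liminf_{T\to\infty}\frac{J_P(\bpi)}{T^2}\ \ge\ \lim_{T\to\infty}\frac{J_P(\hat\bpi)}{T^2}=-\frac{\lambda d}{2}\int_0^1\Gamma_P(s)\,ds .
\]
If $J_P(\bpi)/T^2$ converges to this value for a stable sequence, then
\[
\frac1T\sum_{t=0}^N\Big|\frac{2}{dT}\E_PH(\pi_t)-\Gamma_P(t/N)\Big|\to0 .
\]
\item[(iv)] If $a_P\ne0$, there is $\kappa>0$ such that $|\E_Px_T-w|\le e^{-\kappa T}$ under $\hat\bpi$ for all large $T$.
\end{enumerate}
\end{theorem}

In the basic example, $m=d(d+3)/2$. By (i) and (ii), no policy with polynomially bounded risk over a class of type A beats $\hat\bpi$ at any nondegenerate law by more than $O(T\ln T)$. By (iv), the choice $w=b$ meets the MV constraint $\E_Px_T=b$ up to an exponentially small error. The next result describes the profile.

\begin{proposition}\label{shape}
The function $\Gamma_P$ is concave and continuous on $[0,1]$, with $\Gamma_P(0)=h_*$ and $(1-s)h_*\le\Gamma_P(s)\le(1-s)h(P)$. If $a_P\ne0$, it is positive on $(0,1)$.
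\end{proposition}

We draw three consequences. First, a stable sequence attains the $T^2$ term of \eqref{known} at $P$ if and only if $h(P)=h_*$. Otherwise $\Gamma_P(s)<(1-s)h(P)$ for small $s>0$. Suppose the expected entropy of a policy follows the schedule \eqref{knownpol} to leading order at such a time, as one intends when substituting estimates for the moments. Inequality \eqref{change} below then shows that its risk is exponentially large under some law in $\cP$.

Second, exploration need not decrease over time. If $\cP$ contains a law with mean zero and $a_P\neq0$, the profile vanishes at both ends and is positive in between. Early on there is too little evidence that random positions can be hedged, and late there is too little time to hedge them. By (iii), every asymptotically optimal stable sequence follows this profile.

Third, the class must be restricted in some way. The law $Q=(1-\varepsilon)P+\varepsilon\delta_{-(1-\varepsilon)a_P/\varepsilon}$ has $h(Q)=0$ and $D(P\|Q)\le-\ln(1-\varepsilon)$. By \eqref{change} and \eqref{coercive}, stability under all nondegenerate laws of finite variance forces $\liminf J_P/T^2\ge0$. This is the obstruction of Bahadur and Savage (1956).

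\section{Discrete-Time Algorithm}

\subsection{A dual formula for the exploration profile}

Let $\cG$ be a convex cone of nonnegative functions that contains the constant $1$. Define
\[
\cC_\cG(s)=\Big\{(f,c,k)\in\cG\times(0,\infty)\times\R^d:\ s\,\E_Qf+(1-s)\,c\,q_Q(k)\le1\ \text{ for all }Q\in\cP\Big\}.
\]
Here $f$ is a bet on each past return and $k$ is a hedge against each future return. For $s=t/N$, the weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
(\E_Qf)^t\,\big(c\,q_Q(k)\big)^{N-t}\le1\qquad\text{for all }Q\in\cP .
\end{equation}
Thus noise of variance $c^{N-t}\prod_{i<t}f(r_i)$, hedged with $k$ from then on, has bounded expected cost under every law of the class. For nondegenerate $P\in\cP$ and $0<s<1$, put
\[
\Gamma^\cG_P(s)=\sup\{s\,\E_P\ln f+(1-s)\ln c:\ (f,c,k)\in\cC_\cG(s),\ \inf f>0\}.
\]
For type B, fix a sequence $\psi_1,\psi_2,\dots$ that is dense in $C_c(\R^d)$ in the uniform norm. Let $\cG_j$ be the convex cone generated by $1,e^{\psi_1},\dots,e^{\psi_j}$.

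\begin{theorem}\label{dual}
Let $P\in\cP$ be nondegenerate. The following hold on $(0,1)$.
\begin{enumerate}
\item[(a)] For type A, $\Gamma_P^{\cL_+}=\Gamma_P$. If all laws in $\cP$ share their mean and covariance, $\cL_+$ may be replaced by the cone of nonnegative constants.
\item[(b)] For type B, the functions $\Gamma_P^{\cG_j}$ are nonnegative and concave, and they increase to $\Gamma_P$ as $j\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Algorithm design}

The algorithm solves the dual problem with the empirical law in place of $P$. For type A it uses $\cG=\cL_+$ and $m=\dim\cL-1$, or the nonnegative constants and $m=0$ if the moments are known. For type B it uses $m=\lfloor\sqrt T\rfloor$ and $\cG=\cG_m$. In each case $\cG$ is a closed cone spanning a space of dimension at most $m+1$.

Let $k_*$ minimize the coercive convex function $k\mapsto\max_{Q\in\cP}q_Q(k)$. By the minimax theorem recalled in Appendix~B, the minimum is $e^{-h_*}$.

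\bigskip
\noindent\textbf{Algorithm 1. Exploratory MV selection with an unknown return law}

\noindent Set $k_{-1}=k_*$ and $\omega_{-1,0}=y_0^2$. For $t=0,\dots,N$:
\begin{enumerate}
\item If $0<t<N$, let $(f_t,c_t,k_t)$ maximize $c^{N-t}\prod_{i<t}f(r_i)$ over $\cC_\cG(t/N)$. Use $(1,e^{h_*},k_*)$ if $t=0$ and $(1,1,0)$ if $t=N$.
\item Set $V_t=\binom{t+m}{m}^{-1}c_t^{N-t}\prod_{i<t}f_t(r_i)$.
\item Set $\Omega_t=\sum_{i=-1}^{t-1}\omega_{i,t}$ and $\bar k_t=\Omega_t^{-1}\sum_{i=-1}^{t-1}\omega_{i,t}k_i$. If $\Omega_t=0$, set $\bar k_t=k_*$.
\item Draw $v_t\sim\mathcal N(-\bar k_ty_t,\frac\lambda2V_tS_*^{-1})$, invest $u_t=r_f^{t-N}v_t$, and observe $r_t$.
\item Set $\omega_{t,t+1}=\frac\lambda2V_t\,r_t^\top S_*^{-1}r_t$, and $\omega_{i,t+1}=\omega_{i,t}(1-k_i^\top r_t)^2$ for $-1\le i<t$.
\end{enumerate}

Step 1 is well defined. In the variables $(f,\beta_0,\beta)=(f,\sqrt c,\sqrt c\,k)$, with $\beta_0=0$ also allowed, the feasible set is closed and convex. It is bounded, because $\cP$ contains a nondegenerate law and $\sup_Q\E_Qf>0$ for all nonzero $f\in\cG$. The objective is continuous and log-concave. Its maximum is at least $1$, since $(f,c,k)=(1,1,0)$ is feasible, so $\beta_0>0$ at a maximizer. The measurable maximum theorem provides a maximizer that is Borel in the data. Since $\binom{t+m}{m}\le T^m$, we have $V_t\ge T^{-m}$.

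The weight $\omega_{i,t}$ is the conditional variance that the noise introduced at time $i$ would have at time $t$ if it were hedged with $k_i$. Averaging the hedges with these weights produces a single feedback gain.

\section{Analytical Study}

\subsection{The bounded market case}

Let $\cP$ consist of all laws on a closed ball in $\R^d$. This class is of type A. For small Sharpe ratios the profile has a shape that does not depend on the law.

\begin{proposition}\label{small}
Let $P_j\in\cP$ have nonzero means $a_j\to0$ and covariances $\Sigma_j\to\Sigma$, with $\Sigma$ positive definite. Then for $0<s<1$,
\[
\frac{\Gamma_{P_j}(s)}{h(P_j)}\to\frac{s(1-s)}{2-s},\qquad\text{and}\qquad
\frac{\int_0^1\Gamma_{P_j}(s)\,ds}{\int_0^1(1-s)h(P_j)\,ds}\to3-4\ln2\approx0.227 .
\]
\end{proposition}

An investor who must learn the law therefore keeps about 23\% of the leading term of \eqref{known}. The limiting profile peaks at $s=2-\sqrt2$. The same curve is implicit in the Brownian model with a Gaussian prior of De Franco et al.\ (2019) and Au (2026): the coefficient in Au's equation (14) is asymptotic to $-Ts(1-s)/(2-s)$ at $t=sT$. Here it is obtained without a prior or a Gaussian model.

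\subsection{The binomial market case}

Let $d=1$, and let $P_a$ be the law on $\{-1,1\}$ with mean $a$. Write $\varphi(a)=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)$. Since $h(P_\mu)=-\ln(1-\mu^2)$,
\begin{equation}\label{binom}
sD(P_a\|P_\mu)+(1-s)h(P_\mu)=s\varphi(a)-\tfrac{2-s+sa}{2}\ln(1+\mu)-\tfrac{2-s-sa}{2}\ln(1-\mu).
\end{equation}
This is convex in $\mu$ and smallest at $\mu=sa/(2-s)$. For the class of all laws on $\{-1,1\}$ and $|a|<1$, we obtain
\[
\Gamma_{P_a}(s)=s\varphi(a)-(2-s)\,\varphi\Big(\frac{sa}{2-s}\Big).
\]
A subclass shows that the remainder in Theorem~\ref{main}(i) has the right order.

\begin{proposition}\label{sharp}
Let $\cP=\{P_a:\frac13\le a\le\frac12\}$. With the infimum taken over all policies,
\[
\Big(\frac\lambda{10}-o(1)\Big)T\ln T\le\inf_{\bpi}\sup_{P\in\cP}\{J_P(\bpi)-B_T(P)\}\le y_0^2+\frac\lambda2T\ln T .
\]
\end{proposition}

\section{Conclusion}

The Gaussian solution of the discrete-time exploratory MV problem extends to an unknown return law, with the linear schedule $(1-s)h(P)$ replaced by the concave profile $\Gamma_P$. One policy attains the resulting value at every nondegenerate law of the class and keeps its risk linear in the horizon.

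The result has limits. We assume independent, identically distributed returns and a convex class. With unknown moments, the value is determined up to $O(T\ln T)$ for type A and up to $o(T^2)$ for type B. The constant in the $T\ln T$ term remains open. The term $e^{-Th_*}y_0^2$ is a worst-case bound that lies below this resolution, and we do not claim that it is optimal at each law.

\appendix

\section{Proof of Theorem 1}

We use Theorem~\ref{dual} and Proposition~\ref{shape}, whose proofs do not depend on Theorem~\ref{main}. Two standard facts serve in all the appendices. The first is the Donsker--Varadhan formula (see Dupuis and Ellis, 1997): $D(\mu\|\nu)$ is the supremum of $\E_\mu\psi-\ln\E_\nu e^\psi$ over bounded measurable $\psi$. By truncation, for $Z>0$,
\begin{equation}\label{DV}
\E_\mu\ln Z\le D(\mu\|\nu)+\ln\E_\nu Z
\end{equation}
whenever the right side is finite. The second follows from the definitions. If the laws $Q,Q'$ satisfy $Q'\ge(1-\varepsilon)Q$, then
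\begin{equation}\label{mono}
h(Q')\le h(Q)-\ln(1-\varepsilon),\qquad D(P\|Q')\le D(P\|Q)-\ln(1-\varepsilon).
\end{equation}

\paragraph{Step 1: an entropy bound for every policy, and part (ii).}
Suppose $D(P\|Q)<\infty$ and $R_Q(\bpi)<\infty$. The policy kernels are the same under $P$ and $Q$. So the two laws of the history before time $t$ have likelihood ratio $\prod_{i<t}\frac{dP}{dQ}(r_i)$ and relative entropy $tD(P\|Q)$. By \eqref{risk}, $\E_QZ_t^Q\le e^{(N-t)h(Q)}R_Q(\bpi)$. Apply \eqref{DV} to $Z_t^Q$ and use \eqref{maxent}:
\begin{equation}\label{change}
\frac2d\E_PH(\pi_t)\le tD(P\|Q)+(N-t)h(Q)+\ln\frac{2\pi eR_Q(\bpi)}{d}-\frac1d\ln\det S_Q .
\end{equation}

Choose $Q_0\in\cP$ with $S_{Q_0}=S_*$. For $Q$ as in \eqref{Gamma}, apply \eqref{change} to $Q'=(1-\frac1T)Q+\frac1TQ_0\in\cP$. We have $S_{Q'}\succeq S_*/T$ and $-N\ln(1-\frac1T)\le1$. Using \eqref{mono} and taking the infimum over $Q$ gives
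\[
\frac2d\E_PH(\pi_t)\le N\Gamma_P(t/N)+\ln\frac{2\pi e^2TR}{d}-\frac1d\ln\det S_* .
\]
Summing over $t$ proves (ii).

\paragraph{Step 2: the cost of choosing the bet from the data.}
Fix $Q\in\cP$. We claim that there is $U_t\ge0$, a function of $r_0,\dots,r_{t-1}$ with $\E_QU_t=1$, such that $Q$-almost surely
\begin{equation}\label{cover}
\prod_{i<t}f(r_i)\le\binom{t+m}{m}(\E_Qf)^t\,U_t\qquad\text{for all }f\in\cG .
\end{equation}
For $t=0$ take $U_0=1$, and let $t\ge1$. The $Q$-null functions in the span of $\cG$ form a finite-dimensional space, so they all vanish outside one null set. We may therefore identify functions that agree $Q$-almost everywhere, and \eqref{cover} is trivial if $\E_Qf=0$.

The set $F=\{f\in\cG:\E_Qf=1\}$ is convex and bounded in $L^1(Q)$, and has affine dimension at most $m$. Let $\nu$ be normalized Lebesgue measure on $F$ within its affine hull. Put $\Pi(f)=\prod_{i<t}f(r_i)$ and $U_t=\int\Pi\,d\nu$. Tonelli's theorem gives $\E_QU_t=1$. For $f\in F$ and $0<u<1$, the set $uf+(1-u)F\subset F$ has measure at least $(1-u)^m$, and $\Pi\ge u^t\Pi(f)$ on it. Hence
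\[
U_t\ge\Pi(f)\int_0^1(1-u)^m\,tu^{t-1}\,du=\Pi(f)\binom{t+m}{m}^{-1}.
\]
Scaling proves \eqref{cover}. Since $(f_t,c_t,k_t)\in\cC_\cG(t/N)$ for every $t$, \eqref{cover} and \eqref{amgm} give
\begin{equation}\label{key}
V_t\,q_Q(k_t)^{N-t}\le U_t\qquad Q\text{-almost surely},\quad 0\le t\le N .
\end{equation}

\paragraph{Step 3: the risk bound \eqref{safe}.}
Under $\hat\bpi$ we have $y_{t+1}=(1-\bar k_t^\top r_t)y_t+r_t^\top\xi_t$. Given the whole return sequence $\mathbf r$, the $\xi_t$ are independent and centered, with covariances $\frac\lambda2V_tS_*^{-1}$. Thus
\begin{equation}\label{rec}
\E[y_{t+1}^2\mid\mathbf r]=(1-\bar k_t^\top r_t)^2\,\E[y_t^2\mid\mathbf r]+\omega_{t,t+1}.
\end{equation}
Jensen's inequality gives $\Omega_t(1-\bar k_t^\top r_t)^2\le\sum_{i=-1}^{t-1}\omega_{i,t+1}$. By induction, $\E[y_t^2\mid\mathbf r]\le\Omega_t$.

The derivative of $\ln\det$ at $S_*$ in the direction $S_Q-S_*$ is nonpositive, so $\tr(S_*^{-1}S_Q)\le d$. This is the optimality condition of Kiefer and Wolfowitz (1960). For $0\le i\le N$, the pair $(V_i,k_i)$ is independent of $r_i,\dots,r_N$. So \eqref{key} gives
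\[
\E_Q\,\omega_{i,T}=\frac\lambda2\tr(S_*^{-1}S_Q)\,\E_Q\big[V_i\,q_Q(k_i)^{N-i}\big]\le\frac{\lambda d}{2}.
\]
Also $\E_Q\,\omega_{-1,T}=y_0^2\,q_Q(k_*)^T\le e^{-Th_*}y_0^2$. Adding these bounds gives
\begin{equation}\label{Omega}
R_Q(\hat\bpi)\le\E_Q\Omega_T\le e^{-Th_*}y_0^2+\frac{\lambda dT}{2}.
\end{equation}

\paragraph{Step 4: part (i).}
The entropy of $\hat\pi_t$ is $\frac d2\ln(\pi e\lambda V_t)-\frac12\ln\det S_*$. Together with \eqref{safe}, this gives
\begin{equation}\label{upper}
J_P(\hat\bpi)\le e^{-Th_*}y_0^2+\frac{\lambda T}{2}\ln\det\frac{S_*}{\pi\lambda}-\frac{\lambda d}{2}\sum_{t=0}^N\E_P\ln V_t .
\end{equation}
For $0<t<N$ and any fixed $(f,c,k)\in\cC_\cG(t/N)$ with $\inf f>0$, the maximization in the algorithm ensures that $\ln V_t\ge\sum_{i<t}\ln f(r_i)+(N-t)\ln c-m\ln T$. Take expectations and then the supremum:
\begin{equation}\label{logV}
\E_P\ln V_t\ge N\Gamma_P^\cG(t/N)-m\ln T .
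\end{equation}
At the ends, $\ln V_0=Nh_*=N\Gamma_P(0)$ and $\ln V_N\ge-m\ln T=N\Gamma_P(1)-m\ln T$. The bound in (i) now follows from Theorem~\ref{dual}(a).

Suppose the moments are known and $\cG$ consists of constants. By \eqref{amgm} and its equality case, the maximizer for $0<t<N$ is $(1,e^{h(P)},k_P)$. Hence $\bar k_t=k_P$ and $V_t=e^{(N-t)h(P)}$, which gives \eqref{knownpol}. Since $\Gamma_P(s)=(1-s)h(P)$, the bound equals \eqref{known}.

\paragraph{Step 5: part (iii).}
By \eqref{upper} and $V_t\ge T^{-m}$, the cost of $\hat\bpi$ is at most polynomial in $T$, so $\hat\bpi$ is stable. For type A, part (i) and the continuity of $\Gamma_P$ give
\begin{equation}\label{limsup}
\limsup_{T\to\infty}\frac{J_P(\hat\bpi)}{T^2}\le-\frac{\lambda d}{2}\int_0^1\Gamma_P(s)\,ds .
\end{equation}
For type B, fix $j$. For large $T$ we have $\cG\supset\cG_j$, and $m\ln T=o(T)$. The function $\Gamma_P^{\cG_j}$ is bounded and concave, so its Riemann sums converge. Thus \eqref{upper} and \eqref{logV} give \eqref{limsup} with $\Gamma_P^{\cG_j}$ in place of $\Gamma_P$. Letting $j\to\infty$ gives \eqref{limsup} by Theorem~\ref{dual}(b).

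Now let $\bpi$ be any stable sequence. For a fixed nondegenerate $Q$, inequality \eqref{change} with $P=Q$ gives
\begin{equation}\label{coercive}
J_Q\ge R_Q-\frac{\lambda dT}{2}\ln R_Q-O(T^2)\ge\frac12R_Q-O(T^2).
\end{equation}
Stability therefore implies $R_Q\le e^{o(T)}$.

Fix $\varepsilon>0$. By continuity of $\Gamma_P$ and compactness of $[0,1]$, finitely many laws $Q$ suffice to come within $\varepsilon$ of the infimum \eqref{Gamma} at every $s$. Apply \eqref{change} to these laws, and then let $\varepsilon\to0$. For $\Delta_t=\frac{2}{dT}\E_PH(\pi_t)-\Gamma_P(t/N)$ we get
\[
\limsup_{T\to\infty}\ \max_{0\le t\le N}\Delta_t\le0 .
\]
Since $J_P\ge-\lambda\sum_t\E_PH(\pi_t)$, the lower bound in (iii) follows. Applied to $\hat\bpi$, it turns \eqref{limsup} into the stated limit. If $J_P(\bpi)/T^2$ has that limit, the same inequality gives $\liminf\frac1T\sum_t\Delta_t\ge0$. With the bound on $\max_t\Delta_t$, this yields $\frac1T\sum_t|\Delta_t|\to0$.

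\paragraph{Step 6: part (iv).}
We work under $P$ and put $Y_t=\prod_{i<t}(1-\bar k_i^\top r_i)$, so that $\E_Py_T=y_0\E_PY_T$. By Proposition~\ref{shape}, $\Gamma_P(\frac12)>0$. By Theorem~\ref{dual}, there is a fixed triple $(f,c,k)$ with $\inf f>0$ and $\E_P\ln f+\ln c>0$ that lies in $\cC_\cG(\frac12)$ for all large $T$. The triple $(\frac{f}{2s},\frac{c}{2-2s},k)$ then lies in $\cC_\cG(s)$. By continuity, there are $\gamma>0$ and $s_1\in(\frac12,\frac34)$ with
\[
s\,\E_P\ln\frac f{2s}+(1-s)\ln\frac{c}{2-2s}\ge2\gamma\qquad\text{for }s\in[\tfrac12,s_1].
\]
Let $W$ be the set of integers in $[N/2,s_1N]$ and $\varepsilon=\gamma/18$. Choose $\delta>0$ with $P(r^\top S_*^{-1}r\ge\delta)>0$. Each of the following fails with probability exponentially small in $T$:
\begin{enumerate}
\item[(1)] $V_t\ge e^{\gamma N}$ for all $t\in W$;
\item[(2)] $r_\tau^\top S_*^{-1}r_\tau\ge\delta$ for some $\tau\in W$;
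\item[(3)] $U_t\le e^{\varepsilon N}$ for all $t\le N$, where $U_t$ comes from Step 2 with $Q=P$;
\item[(4)] $Y_t^2/\prod_{i<t}q_P(\bar k_i)\le e^{\varepsilon N}$ for all $t\le N$.
\end{enumerate}
For (1), use the lower-tail Chernoff bound for $\ln f$, which is bounded below, together with $m\ln T=o(T)$. For (2), use independence. The variables in (3) and (4) have mean one, so Markov's inequality and a union bound apply.

Let $G$ be the event that all four hold, and let $T$ be large. On $G$, \eqref{key} gives $q_P(k_i)^{N-i}\le T^me^{\varepsilon N}\le e^{2\varepsilon N}$. Hence $q_P(k_i)\le e^{8\varepsilon}$ for $0\le i\le3N/4$. Also $q_P(k_{-1})\le1$. By convexity, $q_P(\bar k_i)\le e^{8\varepsilon}$ for $i\le3N/4$, so $Y_{\tau+1}^2\le e^{9\varepsilon N}=e^{\gamma N/2}$.

Unrolling \eqref{rec} shows that $y_0^2Y_T^2\le\Omega_T$ and $\omega_{i,i+1}\prod_{t=i+1}^N(1-\bar k_t^\top r_t)^2\le\Omega_T$ for every $0\le i\le N$. On $G$ we have $\omega_{\tau,\tau+1}\ge\frac{\lambda\delta}{2}e^{\gamma N}$, and therefore $Y_T^2\le\frac{2}{\lambda\delta}e^{-\gamma N/2}\Omega_T$. The Cauchy--Schwarz inequality gives
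\[
|\E_Py_T|\le\Big(|y_0|\sqrt{\tfrac{2}{\lambda\delta}}\,e^{-\gamma N/4}+\sqrt{\Pr(G^c)}\Big)\sqrt{\E_P\Omega_T}.
\]
By \eqref{Omega}, the right side is exponentially small. \qed

\section{Proof of Theorem 2}

We use the following case of the minimax theorem of Fan (1953). Let $K$ be a compact convex set and $Y$ a convex set. If $\Lambda:K\times Y\to\R$ is continuous and affine in its first argument and concave in its second, then $\min_K\sup_Y\Lambda=\sup_Y\min_K\Lambda$.

Let $\cG$ be one of the cones in the theorem, or $\cG_\infty=\bigcup_j\cG_j$ for type B. Fix $0<s<1$. For $f\in\cG$ with $\inf f>0$, $\beta_0>0$ and $\beta\in\R^d$, define
\[
\Lambda(Q;f,\beta_0,\beta)=s\,\E_P\ln f+2(1-s)\ln\beta_0+1-\E_Q\big[sf+(1-s)(\beta_0-\beta^\top r)^2\big].
\]
This is concave in $(f,\beta_0,\beta)$. It is continuous and affine in the moment functional of $Q$ for type A, and in $Q$ itself for type B. So the minimax theorem applies.

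Write $c=\beta_0^2$, $k=\beta/\beta_0$ and $A=\max_Q\{s\E_Qf+(1-s)c\,q_Q(k)\}>0$. Then
\[
\min_Q\Lambda=s\,\E_P\ln f+(1-s)\ln c+1-A .
\]
Feasible triples have $A\le1$. For any triple, $(f/A,c/A,k)$ is feasible and $-\ln A\ge1-A$. Hence $\sup\min_Q\Lambda=\Gamma_P^\cG(s)$. Since $\sup_{c>0}(\ln c+1-cq)=-\ln q$, exchanging the supremum and the minimum gives
\begin{equation}\label{minform}
\Gamma_P^\cG(s)=\min_{Q\in\cP}\{sD_\cG(P\|Q)+(1-s)h(Q)\},
\end{equation}
where
\[
D_\cG(P\|Q)=\sup\{\E_P\ln f+1-\E_Qf:\ f\in\cG,\ \inf f>0\}.
\]
Taking $f=1$ and using \eqref{DV} shows that $0\le D_\cG\le D$. Thus $\Gamma_P^\cG$ is concave and $0\le\Gamma_P^\cG\le\Gamma_P$.

\paragraph{Part (b).}
Every bounded Borel function is the limit in $L^1(P+Q)$ of a uniformly bounded sequence in $C_c(\R^d)$. The Donsker--Varadhan supremum may therefore be restricted to the $\psi_j$. Taking $f=e^{\psi_j}/\E_Qe^{\psi_j}$ shows that $D_{\cG_\infty}=D$. By \eqref{minform}, $\Gamma_P=\Gamma_P^{\cG_\infty}$, and by definition $\Gamma_P^{\cG_\infty}=\sup_j\Gamma_P^{\cG_j}$.

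\paragraph{Part (a).}
If $h$ is constant on $\cP$, then \eqref{Gamma} and \eqref{minform} both equal $(1-s)h(P)$. This proves the second claim.

Now let $\cG=\cL_+$ and let $Q$ attain the minimum in \eqref{minform}. Fix $0<\varepsilon<1$ and put $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon Q_1$. The functional $\E_{Q_\varepsilon}$ is strictly positive on $\cL_+\setminus\{0\}$, so $F=\{f\in\cL_+:\E_{Q_\varepsilon}f=1\}$ is compact. The functions in $F$ have a common $P$-integrable upper bound. By Fatou's lemma, $\E_P\ln f$ is upper semicontinuous on $F$, and so it has a maximizer $f^*$. As $1\in F$, we have $\E_P\ln f^*\ge0$, and $f^*>0$ holds $P$-almost surely.

For $\eta>0$, the function $(1-\varepsilon)f^*+\eta$ has $Q$-mean at most $1+\eta$. Using it in the definition of $D_\cG$ and letting $\eta\to0$ gives
\begin{equation}\label{fstar}
\E_P\ln f^*\le D_\cG(P\|Q)-\ln(1-\varepsilon).
\end{equation}

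For $f\in F$ and $0<u\le\frac12$, optimality gives $\E_P[u^{-1}\ln(1-u+uf/f^*)]\le0$. The integrand is at least $-2$ and tends to $f/f^*-1$ as $u\to0$. By Fatou's lemma, $\E_P[f/f^*]\le1$. Because $\cL_+$ spans $\cL$, the formula
\[
\ell(f)=\E_{Q_\varepsilon}f-(1-\varepsilon)\,\E_P[f/f^*]
\]
defines a linear functional on $\cL$, and $\ell\ge\varepsilon$ on $F$.

Let $C$ be the convex cone generated by the evaluations $f\mapsto f(x)$, $x\in X$. By the bipolar theorem, its closure consists of all functionals that are nonnegative on $\cL_+$. Since $F$ is compact, $\ell$ is an interior point of this closure. In finite dimensions a convex set contains the interior of its closure, so $\ell\in C$. Thus $\ell(f)=\int f\,d\rho$ for a nonnegative measure $\rho$ on $X$ with finite support.

The measure $dQ'=(1-\varepsilon)\,dP/f^*+d\rho$ has the same $\cL$-moments as $Q_\varepsilon$, including total mass one. Hence $Q'\in\cP$ and $h(Q')=h(Q_\varepsilon)$. Also $dP/dQ'\le f^*/(1-\varepsilon)$. By \eqref{fstar} and \eqref{mono},
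\[
\Gamma_P(s)\le sD(P\|Q')+(1-s)h(Q')\le\Gamma_P^\cG(s)-2\ln(1-\varepsilon).
\]
Let $\varepsilon\to0$. \qed

\section{Proofs of the Propositions}

\paragraph{Proof of Proposition \ref{shape}.}
The lower bound follows from $D\ge0$, and the upper bound from the choice $Q=P$. For any $Q\in\cP$, the law $Q'=(1-\varepsilon)Q+\varepsilon P$ has $D(P\|Q')<\infty$, so \eqref{mono} gives $\Gamma_P(0)=h_*$. As an infimum of affine functions, $\Gamma_P$ is concave and upper semicontinuous. A finite concave function on $[0,1]$ is also lower semicontinuous.

Suppose $\Gamma_P(s)=0$ for some $s\in(0,1)$. Then $D(P\|Q_j)\to0$ and $h(Q_j)\to0$ along a sequence in $\cP$. By Pinsker's inequality, $Q_j\to P$ in total variation. Second moments are bounded on $\cP$, so $a_{Q_j}\to a_P$. But $h(Q_j)\ge\ln(1+|a_{Q_j}|^2/\tr S_{Q_j})$, which forces $a_P=0$. \qed

\paragraph{Proof of Proposition \ref{small}.}
Fix $s\in(0,1)$ and write $\|x\|^2=x^\top\Sigma^{-1}x$, so that $h(P_j)\sim\|a_j\|^2$. In \eqref{Gamma} it suffices to consider laws $Q_j$ that do at least as well as $P_j$. They satisfy $D(P_j\|Q_j)=O(|a_j|^2)$. By Pinsker's inequality and the bounded support, their means satisfy $\mu_j=O(|a_j|)$ and their covariances tend to $\Sigma$. Hence $h(Q_j)=\|\mu_j\|^2+o(|a_j|^2)$.

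Put $\zeta_j=\Sigma_j^{-1}(a_j-\mu_j)$. For large $j$ the function $1+\zeta_j^\top(r-\mu_j)$ is positive on the ball and has $Q_j$-mean one. By \eqref{DV} and a Taylor expansion,
\[
D(P_j\|Q_j)\ge\tfrac12\|a_j-\mu_j\|^2+o(|a_j|^2).
\]
The minimum over $\mu$ of $\frac s2\|a_j-\mu\|^2+(1-s)\|\mu\|^2$ is $\frac{s(1-s)}{2-s}\|a_j\|^2$, attained at $\mu=\frac{s}{2-s}a_j$. This proves the lower bound.

For the upper bound, take $\mu_j=\frac{s}{2-s}a_j$, define $\zeta_j$ as before, and let $dQ_j/dP_j=1-\zeta_j^\top(r-a_j)$. For large $j$ this is a law in $\cP$ with mean $\mu_j$. Its covariance tends to $\Sigma$, and $D(P_j\|Q_j)=\frac12\|a_j-\mu_j\|^2+o(|a_j|^2)$. The first limit follows. The second follows by dominated convergence, since $\int_0^1\frac{s(1-s)}{2-s}\,ds=\frac32-2\ln2$. \qed

\paragraph{Proof of Proposition \ref{sharp}.}
The class is of type A with $m=1$, so the upper bound is Theorem~\ref{main}(i). The lower bound adapts the redundancy bound of universal coding (Rissanen, 1984).

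We may assume that $J_P(\bpi)\le B_T(P)+\lambda T\ln T$ for all $P\in\cP$. Here $S_P=1$ and $h$ is bounded, so \eqref{coercive} holds uniformly and $R:=\sup_{\cP}R_P(\bpi)=O(T^2)$. Theorem~\ref{main}(ii) then improves this to $R=O(T\ln T)$.

Let $Q=P_{1/3}$ and $L=\lfloor4N/5\rfloor$. For $s\le\frac45$ and $a\le\frac12$ we have $sa/(2-s)\le\frac13$. So \eqref{binom} gives
\[
N\Gamma_{P_a}(t/N)=tD(P_a\|Q)+(N-t)h(Q)\qquad\text{for }t\le L .
\]
Draw $a$ uniformly from $[\frac13,\frac12]$, and denote averages over $a$ by $\langle\cdot\rangle$. The relative entropy of the averaged law of the history before time $t$, with respect to its law under $Q$, is $t\langle D(P_a\|Q)\rangle-I_t$. Here $I_t$ is the mutual information between $a$ and $(r_0,\dots,r_{t-1})$. The sample mean estimates $a$ with mean squared error at most $1/t$. The Gaussian entropy bound therefore gives $I_t\ge\ln\frac16-\frac12\ln\frac{2\pi e}{t}$.

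Put $z_t=e^{-(N-t)h(Q)}\E_QZ_t^Q$. By \eqref{maxent} and \eqref{DV},
\[
2\langle\E_{P_a}H(\pi_t)\rangle\le\langle N\Gamma_{P_a}(t/N)\rangle+\ln z_t-\tfrac12\ln t+O(1)\qquad\text{for }1\le t\le L .
\]
By \eqref{risk}, $\sum_tz_t\le R$, so $\sum_{t=1}^L\ln z_t\le L\ln(R/L)\le O(T\ln\ln T)$. For the remaining $T/5+O(1)$ values of $t$, \eqref{change} gives
\[
2\,\E_{P_a}H(\pi_t)\le N\Gamma_{P_a}(t/N)+\ln T+O(\ln\ln T).
\]
Summing over $t$,
\[
2\sum_{t=0}^N\langle\E_{P_a}H(\pi_t)\rangle\le\sum_{t=0}^N\langle N\Gamma_{P_a}(t/N)\rangle+\Big(\frac15-\frac25+o(1)\Big)T\ln T .
\]
Hence $\langle J_{P_a}(\bpi)-B_T(P_a)\rangle\ge(\frac\lambda{10}-o(1))T\ln T$, with an error term that does not depend on $\bpi$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agrawal, S., Juneja, S., and Koolen, W. M. (2021). Regret minimization in heavy-tailed bandits. \emph{Conference on Learning Theory}.

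Au, A. (2026). Action-space entropy regularization in Bayesian Markowitz. arXiv:2602.16862.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122.

Bender, C. and Thuan, N. T. (2023). Entropy-regularized mean-variance portfolio optimization with jumps. arXiv:2312.13409.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205.

Chen, K., Yu, X., and Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.

Chen, Y. M., Li, B., and Saunders, D. (2025). Exploratory mean-variance portfolio optimization with regime-switching market dynamics. arXiv:2501.16659.

Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side information. \emph{IEEE Transactions on Information Theory}, 42:348--363.

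Cui, X., Li, X., Shi, Y., and Zhao, S. (2023). Discrete-time mean-variance strategy based on reinforcement learning. arXiv:2312.15385.

De Franco, C., Nicolle, J., and Pham, H. (2019). Bayesian learning for the Markowitz portfolio selection problem. \emph{International Journal of Theoretical and Applied Finance}, 22:1950037.

Dupuis, P. and Ellis, R. S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47.

Gr\"unwald, P., de Heide, R., and Koolen, W. M. (2024). Safe testing. \emph{Journal of the Royal Statistical Society, Series B}, 86:1091--1128.

Guo, J., Han, X., and Wang, H. (2023). Exploratory mean-variance portfolio selection with Choquet regularizers. arXiv:2307.03026.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{Conference on Learning Theory}.

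Huang, Y., Jia, Y., and Zhou, X. Y. (2024). Mean--variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study. arXiv:2412.16175.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22.

Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. \emph{Mathematical Finance}, 10:387--406.

Li, L. (2024). Reinforcement learning for a discrete-time linear-quadratic control problem with an application. arXiv:2412.05906.

Li, X., Wang, Y., and Zhou, X. Y. (2026). Dynamic mean-variance portfolio selection with no-shorting constraints and unknown investment opportunity sets. arXiv:2607.16625.

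Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance}, 7:77--91.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory}, 30:629--636.

Wang, H., Zariphopoulou, T., and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research}, 21(198):1--34.

Wang, H. and Zhou, X. Y. (2020). Continuous-time mean--variance portfolio selection: A reinforcement learning framework. \emph{Mathematical Finance}, 30:1273--1308.

Zhou, X. Y. and Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. \emph{Applied Mathematics and Optimization}, 42:19--33.

\endgroup
\end{document}
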